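\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Honest Machine Teaching: Correct Labels Suffice to Steer Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine teaching studies how far a learner can be guided by the choice of its examples. Guarantees for gradient learners mostly concern linear or convex models, and often let the teacher invent labels or enlarge inputs. We consider a deep tanh network trained by plain stochastic gradient descent, and a teacher who may only show bounded inputs with their correct labels. We prove that this teacher controls every weight. For any depth, any widths and input dimension of at least three, and any learning rate, a finite sequence of examples carries almost any starting parameter exactly to almost any destination, up to sign symmetries. The condition is that both networks overestimate the label somewhere and underestimate it somewhere. The proof rests on the Ax--Schanuel theorem. For funnel-shaped networks of fixed depth we also bound the cost. By selecting from a polynomial-size i.i.d.\ pool, a greedy teacher brings a Gaussian initialization close to any prescribed weights in polynomially many iterations, without overparameterization. Under a standard cryptographic assumption, this teaches networks that no efficient algorithm can learn from the same pool.
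\end{abstract}

\section{Introduction}

In machine teaching \cite{zhu}, a teacher knows a target model and chooses examples from which a given learner will obtain it. The same question arises in curriculum design, where the teacher is helpful, and in training-time attacks, where it is not. In each case one wants to know which models can be reached through the data, and at what cost.

The traditional paradigm counts the examples in a single teaching set \cite{gk,liuzhu}. The iterative paradigm follows a gradient learner and counts its updates \cite{imt}. Zhang, Cao, Chang and Tsang \cite{osmt} brought both counts down to one for linear learners. They regard an update as a mapping from teaching sets to parameters, and solve for the example that is mapped to the target.

That solution depends on the gradient of a linear model being a multiple of its input. In their explicit constructions the label is a free variable, and for a fixed label the input grows like the inverse of the learning rate. A teacher working with real data has neither freedom. Moreover, a deep learner has a non-convex loss, and each correctly labelled example can only push it downhill on the loss of that example. It is not clear that such examples can lead it even to the network that produced the labels.

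We show that they can lead it there and almost anywhere else. We call a teacher \emph{honest} if it never alters a label. The useful examples lie near the hypersurface on which the current prediction is correct. The error changes sign across this hypersurface, so each gradient on it is available with both signs. We prove that these gradients span the whole parameter space. Our contributions are as follows.

\begin{itemize}
\item We prove that honest teaching of generic deep tanh networks is surjective. One weighted batch, with no more examples than parameters, reaches any parameter (Theorem \ref{oneshot}). Unweighted single examples give exact control at every learning rate (Theorem \ref{exact}). The inputs can be confined to an arbitrarily small ball on which the error changes sign.
\item We give a greedy strategy for a teacher who can only select from an i.i.d.\ pool. It succeeds for all these architectures (Theorem \ref{pool}). For bias-free funnels of fixed depth, its pool size and number of iterations are polynomial for every destination (Theorem \ref{poly}).
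\item We separate teaching from learning on the same data, assuming pseudorandom functions computed by constant-depth threshold circuits (Corollary \ref{sep}).
\end{itemize}

\section{Related Works}

\subsection{Machine teaching}

Liu et al.\ \cite{imt} introduced the greedy teacher who minimizes the distance to the target after one update, and proved fast convergence for linear learners. Our strategy applies their rule to a moving waypoint. Later work treats black-box learners \cite{bb} and functional gradient descent \cite{nimt}. Lessard et al.\ \cite{lessard} formulate teaching as optimal control and analyze least squares. Label synthesis \cite{last} has exponential convergence under convexity assumptions, while its rule for multilayer networks is a heuristic. Dataset distillation \cite{dd} searches numerically for synthetic batches. We know of no published theorem giving global control of the weights of a deep network through correctly labelled examples.

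\subsection{Data order and neural networks}

Shumailov et al.\ \cite{shum} showed experimentally that selecting and ordering clean data can plant backdoors. Their idea is to imitate a desired gradient by a natural batch; see also \cite{ledoux}. Our results prove that all directions can be imitated, all along a path to the destination. The benefit of curricula \cite{bengio} has been proved for particular targets such as parities \cite{cm,acl}. Abbe and Sandon \cite{as} obtain universal learning by SGD with specially constructed networks, and Medvedev et al.\ \cite{pds} study learning from helpful training distributions. Our learner is an ordinary fully connected network, and our teacher observes its weights.

Identifiability of tanh networks is studied in \cite{feff,vb}, full rank and stable sampling in \cite{gt}, and stable recovery for pyramidal architectures in \cite{ffkr}. We need the gradients to have full rank on one hypersurface, which itself moves with the learner. Positive spanning as a criterion for local controllability is classical \cite{petrov}.

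\section{Preliminaries}

\subsection{Notations}

A network has $L\ge1$ hidden layers and widths $m_0=n,m_1,\dots,m_L,m_{L+1}=1$. Its parameter is $\theta=(W_l,b_l)_{l=1}^{L+1}\in\R^P$, and
\[
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\tanh z_l,\qquad f_\theta(x)=z_{L+1}.
\]
Throughout, the learner has $m_0,\dots,m_L\ge3$. We write $a=W_{L+1}^\top$. A \emph{bias-free} network has no parameters $b_l$. Norms are Euclidean or Frobenius, except that right inverses are measured in operator norm. The symbol $\nabla$ refers to $\theta$, and $\nabla_x$ to the input. For $v\in\R^P$, the \emph{tangent function} at $\theta$ is $u_v(x)=\langle\nabla f_\theta(x),v\rangle$.

A \emph{flip} of $\theta$ negates the incoming weights, bias and outgoing weight of some neurons in the last hidden layer. It does not change $f_\theta$.

\subsection{Iterative teaching}

Labels are given by a nonconstant tanh network $g$, whose depth, widths and weights are arbitrary. The learner uses the loss $\frac12(f_\theta(x)-y)^2$ and a learning rate $\eta>0$. On the example $(x,g(x))$ it performs the update
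\begin{equation}\label{update}
\mathcal M_x(\theta)=\theta+\eta G_\theta(x),\qquad G_\theta(x)=r_\theta(x)\nabla f_\theta(x),\qquad r_\theta=g-f_\theta .
\end{equation}
As in \cite{imt,osmt}, the teacher knows $\eta$ and the current parameter. It wants to move the learner from $\theta^0$ to a destination $\theta^*$. Ordinary teaching is the case $g=f_{\theta^*}$, but we do not require this.

The \emph{margin} of a finite set $X$ of inputs is
\[
\kappa(\theta,X)=\min_{\|v\|=1}\max_{x\in X}\ \langle G_\theta(x),v\rangle .
\]
It is positive exactly when the nonnegative combinations of the $G_\theta(x)$ fill $\R^P$. For a linear learner with linear labels this never happens, because $\langle G_\theta(x),\theta-\theta^*\rangle=-r_\theta(x)^2$. The control obtained below is therefore an effect of nonlinearity.

\subsection{The Ax--Schanuel theorem}

We use the following case of Ax's theorem \cite[Theorem 3]{ax}. \emph{Let $\varphi_1,\dots,\varphi_k$ be real-analytic functions on a ball, linearly independent over $\Q$ modulo constants, whose Jacobian has generic rank $j$. Then $\trdeg_\R\R(\varphi,\exp\varphi)\ge k+j$.}

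A \emph{patch} is a hypersurface in $\R^n$ that is the graph of an analytic function over an $(n-1)$-dimensional open ball. For functions $\varphi_i$ as above on a patch, with the coordinates $x$ restricted to it, we obtain
\begin{equation}\label{axeq}
\trdeg_\R\R(x,\varphi,\exp\varphi)\ge k+n-1 .
\end{equation}
Indeed, $n-1-j$ of the coordinates have differentials independent modulo the $d\varphi_i$. Since $d\exp\varphi_i=\exp\varphi_i\,d\varphi_i$, these coordinates are algebraically independent over $\R(\varphi,\exp\varphi)$.

\section{Honest Teaching}

We first show that honest examples give a positive margin. We then turn the margin into teaching strategies, and finally bound their cost.

\subsection{Honest paradigm}

Fix an open ball $U\subset\R^n$ of permitted inputs. If the learner is bias-free, we assume that $g$ is bias-free and that $U$ is centred at the origin. Let $\Pi_1$ be the $\Q$-span of the rows of the first weight matrix of $g$, and let $\Pi_l=\{0\}$ for $l\ge2$.

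\begin{defn}
A parameter $\theta$ is \emph{crossing} if $r_\theta$ takes both signs on $U$. It is \emph{regular} if
\begin{enumerate}[label={\rm(R\arabic*)}]
\item for $1\le l\le L$, all linearly independent $q,q'\in\Q^{m_l}$ and all $p,p'\in\Pi_l$, the vectors $q^\top W_l-p$ and $q'^\top W_l-p'$ are linearly independent over $\R$;
\item no column of $W_2,\dots,W_{L+1}$ is zero.
\end{enumerate}
\end{defn}

The $2\times m$ matrices of rank at most one have codimension $m-1$. Hence the irregular parameters consist of the hyperplanes $a_j=0$ and countably many algebraic sets of codimension at least two. In particular, almost every parameter is regular. Regularity is preserved by flips and by changes of the biases.

\begin{lem}[Rigidity]\label{rigid}
Let $\theta$ be regular and let $r_\theta$ vanish on a patch $Z$. Then
\begin{enumerate}[label={\rm(\alph*)}]
\item $u_v$ vanishes on $Z$ only if $v=0$;
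\item $\nabla_xr_\theta$ does not vanish identically on $Z$.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to treat learners with biases, since removing the biases only restricts $v$. We restrict all functions to $Z$ and work in the fraction field of its analytic functions. Let $\zeta_1,\dots,\zeta_S$ be the hidden preactivations of $g$, listed layer by layer. Define fields and $\Q$-vector spaces by
\begin{align*}
K_{-1}&=\R(\tanh\zeta_1,\dots,\tanh\zeta_S), & K_l&=K_{l-1}(h_l)\quad(0\le l\le L),\\
E_0&=\R+\spn_\Q(\zeta_1,\dots,\zeta_S), & E_l&=E_{l-1}+\spn_\Q(z_l)\quad(1\le l\le L).
\end{align*}
Put $k=\dim_\Q(E_0/\R)$. We count algebraic and rational relations by
\[
c_{-1}=k-\trdeg_\R K_{-1},\qquad c_l=m_l-\trdeg(K_l/K_{l-1}),\qquad d_l=m_l-\dim_\Q(E_l/E_{l-1}),
\]
with the convention $d_0=0$.

\emph{Step 1: there is at most one unexpected relation.} We have $\exp(2z)=(1+\tanh z)/(1-\tanh z)$. So if a preactivation is a constant plus a rational combination of others, its tanh is algebraic over theirs. This gives $c_{-1}\ge0$ and $c_l\ge d_l$. Choose a basis of $E_L/\R$ among the preactivations, double it, and apply \eqref{axeq}. The resulting field lies in $K_L$, so
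\[
k-c_{-1}+\sum_{l=0}^L(m_l-c_l)\ \ge\ k+\sum_{l=1}^L(m_l-d_l)+n-1 .
\]
Equivalently,
\begin{equation}\label{budget}
c_{-1}+\sum_{l=0}^L(c_l-d_l)\le1 .
\end{equation}

\emph{Step 2: relations do not multiply.} We claim that $c_{l-1}\le1$ implies $d_l\le c_{l-1}$, for $1\le l\le L$. Otherwise there are $s=c_{l-1}+1\le2$ independent rational vectors $q$ with $q^\top z_l\in E_{l-1}$. For each of them,
\[
(q^\top W_l-p)h_{l-1}\in K_{l-2}\qquad\text{for some }p\in\Pi_l .
\]
For $l\ge2$ this holds because $E_{l-1}\subset K_{l-2}$. For $l=1$ it holds because the preactivations of $g$ beyond its first layer lie in $K_{-1}$. By (R1) these $s$ real linear forms in $h_{l-1}$ are independent. Thus $c_{l-1}\ge s$, a contradiction. By induction and \eqref{budget},
\begin{equation}\label{cl}
c_l\le\sum_{i=0}^l(c_i-d_i)\le1\qquad(0\le l\le L).
\end{equation}

\emph{Step 3: the one relation is $f_\theta=g$.} Write $K=K_{L-1}$, $t=h_L$ and $\gamma=g-b_{L+1}\in K$. On $Z$ we have $a^\top t=\gamma$, so $c_L=1$. The polynomials in $K[T_1,\dots,T_{m_L}]$ that vanish at $t$ therefore form a prime ideal of height one. It contains the irreducible polynomial $\lambda=a^\top T-\gamma$, so it equals $(\lambda)$.

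Suppose $d_L>0$. Clearing denominators and exponentiating gives a nonzero integer vector $q$ with
\[
\prod_j\Big(\frac{1+t_j}{1-t_j}\Big)^{q_j}\in K^\times .
\]
The ring $K[T]/(\lambda)$ is a polynomial ring over $K$. Since $\lambda$ involves at least three variables, it divides no nonzero polynomial in two of them. So the forms $1\pm T_j$ are nonconstant and pairwise non-proportional in this ring. Unique factorization forces $q=0$, a contradiction. Hence $d_L=0$.

Now \eqref{budget} and \eqref{cl} give $c_{-1}=c_0=\dots=c_{L-1}=0$. In particular, the coordinates of $x,h_1,\dots,h_{L-1}$ are algebraically independent on $Z$.

\emph{Step 4: $g$ is not constant on $Z$.} Let $F_0=\R(x)$ and $F_s=F_{s-1}(\exp2\zeta_s)$. Then $\zeta_s\in F_{s-1}$, $F_S=K_0$, and $\trdeg(F_S/F_0)=k$ by Step 3. Call $s$ new if $\zeta_s\notin\R+\spn_\Q(\zeta_1,\dots,\zeta_{s-1})$. There are exactly $k$ new indices, and the other extensions are algebraic. So every new extension is transcendental.

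Fix $i$. As $x$ is algebraically independent, $D=\partial/\partial x_i$ is a derivation of $F_0$. We extend it up the tower so that
\[
D\exp2\zeta_s=2(\exp2\zeta_s)\,D\zeta_s .
\]
At a new index we may take this as the definition. At any other index, $N\zeta_s=\text{const}+\sum_{j<s}N_j\zeta_j$ with integers $N\neq0$ and $N_j$. Logarithmic differentiation of the exponentiated relation shows that the unique extension of $D$ satisfies the identity.

Thus $D$ obeys the same chain rule as the partial derivative $\partial_i$ in $\R^n$. It follows that $D(\varphi|_Z)=(\partial_i\varphi)|_Z$ for every $\varphi$ in the $\R$-algebra of functions on $\R^n$ generated by $x$ and the $\tanh\zeta_s$. This algebra contains $g$ and is closed under all $\partial_i$. If $g|_Z$ were constant, all partial derivatives of $g$ of positive order would vanish on $Z$. Then $g$ would be constant by analyticity, which is excluded.

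\emph{Step 5: conclusion.} Suppose that $A_j,B_j,C\in K$ satisfy
\begin{equation}\label{quad}
\sum_jA_j(1-t_j^2)+\sum_jB_jt_j+C=0 .
\end{equation}
The corresponding polynomial equals $\lambda\cdot(w^\top T+\mu)$ with coefficients in $K$. It has no mixed terms, so $w_i/a_i=-w_j/a_j$ for all $i\ne j$. Since $m_L\ge3$, we get $w=0$. Hence $A=0$, $B=\mu a$ and $C=-\mu\gamma$.

For (a), let a dot denote differentiation in the direction $v$. Then
\[
u_v=\sum_ja_j\dot z_{L,j}(1-t_j^2)+\dot a^\top t+\dot b_{L+1},\qquad
\dot z_l=\dot W_lh_{l-1}+\dot b_l+W_l\diag(1-h_{l-1}^2)\dot z_{l-1},
\]
where the last term is absent for $l=1$. So $\dot z_l$ is a polynomial in $h_0,\dots,h_{l-1}$, and $u_v=0$ has the form \eqref{quad}. We obtain $\dot z_L=0$, $\dot a=\mu a$ and $\dot b_{L+1}=-\mu\gamma$. The second equation makes $\mu$ real. The third and Step 4 then give $\mu=0$.

By Step 3, an equation $\dot z_l=0$ with $l\le L$ is a polynomial identity. For $l\geq2$, its coefficient of $h_{l-1,i}^2$ is $-W_le_i\,\dot z_{l-1,i}$, so $\dot z_{l-1}=0$ by (R2). What remains gives $\dot W_l=0$ and $\dot b_l=0$. Descending to $l=1$ proves $v=0$.

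For (b), the equation $\partial_ir_\theta=0$ has the form \eqref{quad} with $A_j=a_j\partial_iz_{L,j}$, $B=0$ and $C=-\partial_ig$. If it held for all $i$, then $z_L$ would be constant on $Z$. This contradicts $d_L=0$.
\end{proof}

Part (b) shows that $r_\theta$ is nonconstant for every regular $\theta$, since otherwise a change of output bias would make it vanish everywhere. In the bias-free case $r_\theta$ is also odd, so every regular parameter is crossing.

\begin{lem}\label{basis}
Let $\theta$ be regular and crossing. There are $x_1,\dots,x_P\in U$ with $r_\theta(x_i)=0$ and $\nabla_xr_\theta(x_i)\ne0$ such that the $\nabla f_\theta(x_i)$ form a basis of $\R^P$. Moreover, $\kappa(\theta,X)>0$ for a set $X\subset U$ of $2P$ points.
\end{lem}

\begin{proof}
Each zero of the analytic function $r_\theta$ has finite order, so it lies in a set $\{\partial^\alpha r_\theta=0,\ \nabla_x\partial^\alpha r_\theta\ne0\}$. Hence countably many patches in $U$ cover the zeros in $U$. Take a segment in $U$ whose ends have residuals of opposite signs. All its small translates contain zeros, so the zero set has a projection of positive $(n-1)$-dimensional measure. Some patch $Z$ therefore contains a set of zeros of positive surface measure. By analyticity, $r_\theta$ vanishes on $Z$.

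By Lemma \ref{rigid}(b), $\nabla_xr_\theta\ne0$ on a dense subset of $Z$. By Lemma \ref{rigid}(a), the gradients $\nabla f_\theta$ on this subset span $\R^P$. This gives the $x_i$.

Each $x_i$ has arbitrarily close neighbours $x_i^+,x_i^-$ with positive and negative residual. The origin is interior to the convex hull of the vectors $\pm\nabla f_\theta(x_i)$. It remains interior for the nearby vectors $\pm\nabla f_\theta(x_i^\pm)$, which are positive multiples of $G_\theta(x_i^\pm)$.
\end{proof}

\begin{thm}[Honest one-shot teachability]\label{oneshot}
Let $\theta^0$ be regular and crossing. For every $\theta^*\in\R^P$ and $\eta>0$ there are $x_1,\dots,x_P\in U$ and weights $w_i\ge0$ with
$\theta^*=\theta^0+\eta\sum_{i=1}^Pw_iG_{\theta^0}(x_i)$.
\end{thm}

\begin{proof}
By Lemma \ref{basis} the vectors $G_{\theta^0}(x)$ generate $\R^P$ as a cone. By Carath\'eodory's theorem for cones, $P$ of them suffice for any given vector.
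\end{proof}

This is the counterpart for deep learners of the surjectivity in \cite{osmt}. The weights cannot be dropped, because an averaged batch from $U$ moves the parameter by only $O(\eta)$. We next replace them by iterations.

\subsection{Honest teaching strategy}

A \emph{complete} honest teacher may choose any input in $U$. A \emph{pool-based} honest teacher may only choose from a given finite set, with repetitions; this is the naive teacher of \cite{osmt}. Both will follow a path of parameters.

\begin{lem}\label{path}
Let $\theta^0$ and $\theta^*$ be regular and crossing. A Lipschitz path of regular crossing parameters joins $\theta^0$ to a flip of $\theta^*$.
\end{lem}

\begin{proof}
Flip $\theta^*$ so that its output weights have the same signs as those of $\theta^0$. The parameters with these signs form an open convex set. Its irregular points lie in countably many algebraic sets of dimension at most $P-2$. The lines joining these sets to $\theta^0$ or to $\theta^*$ cover a null set. A generic intermediate point therefore gives a regular path of two segments. This settles the bias-free case.

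With biases, let $\alpha(\theta)$ and $\beta(\theta)$ be the infimum and supremum over $U$ of $r_\theta+b_{L+1}$. They are locally Lipschitz, do not depend on $b_{L+1}$, and satisfy $\alpha<\beta$ at regular points. Crossing means $\alpha<b_{L+1}<\beta$. Along the path, replace the output bias by $\alpha+\chi(\beta-\alpha)$, where $\chi\in(0,1)$ interpolates linearly between its values at the two ends.
\end{proof}

\begin{thm}[Exact teaching by the complete teacher]\label{exact}
Let $\theta^0$ and $\theta^*$ be regular and crossing. For every $\eta>0$ there is a finite sequence $x_1,\dots,x_T\in U$ such that
$\mathcal M_{x_T}\circ\dots\circ\mathcal M_{x_1}(\theta^0)$
is a flip of $\theta^*$.
\end{thm}

\begin{proof}
Let $\bar\theta$ be a point on the path of Lemma \ref{path}. Take $x_1,\dots,x_P$ from Lemma \ref{basis}, write $p_i=\nabla f_{\bar\theta}(x_i)$, and choose $\nu_i$ with $\langle\nabla_xr_{\bar\theta}(x_i),\nu_i\rangle=1$. For small $s\in\R^P$ put
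\[
\Phi(\theta,s)=\mathcal M_{x_P+s_P\nu_P}\circ\dots\circ\mathcal M_{x_1+s_1\nu_1}(\theta).
\]
All residuals vanish at $(\bar\theta,0)$. Hence $\Phi(\bar\theta,0)=\bar\theta$ and
\[
\frac{\partial\Phi}{\partial s_i}(\bar\theta,0)=\eta\,(I-\eta p_Pp_P^\top)\cdots(I-\eta p_{i+1}p_{i+1}^\top)\,p_i\ \in\ \eta p_i+\spn(p_{i+1},\dots,p_P).
\]
These vectors form a basis for every $\eta>0$. By the inverse function theorem, the image of $(\theta,s)\mapsto(\theta,\Phi(\theta,s))$ contains $O\times O$ for a neighbourhood $O$ of $\bar\theta$. So any point of $O$ can be carried to any other in $P$ honest steps. By compactness, the path can be cut into finitely many pieces, each inside such a neighbourhood. Concatenate the corresponding steps.
\end{proof}

The theorem includes ordinary teaching. If $g=f_{\theta^*}$, then $\theta^*$ is a limit of regular crossing parameters: perturb it to a regular parameter, then adjust the output bias, if there is one, by at most $\sup_U|r_\theta|$. Thus \emph{every} nonconstant target can be taught to any accuracy from almost every crossing initialization. In the bias-free case this means almost every initialization.

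The pool-based teacher uses Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Honest teaching strategy}\label{alg}
\textbf{Input:} a pool $X$, a $1$-Lipschitz path $\pi:[0,S]\to\R^P$ with $\pi(0)=\theta^0$, and $\eta,\kappa>0$.

Set $\Delta=\eta\kappa/4$. For $t=1,\dots,T=\lceil S/\Delta\rceil$:
\begin{enumerate}[nosep]
\item set the waypoint $w^t=\pi(\min\{t\Delta,S\})$;
\item choose $x\in X$ minimizing $\|\mathcal M_x(\theta^{t-1})-w^t\|$;
\item show $x$ with its label, so that $\theta^t=\mathcal M_x(\theta^{t-1})$.
\end{enumerate}
\end{algorithm}

\begin{lem}[Tracking]\label{track}
Let $0<\kappa\le1\le M$. Suppose $\kappa(\pi(s),X)\ge\kappa$ for all $s$. Suppose also that, for $x\in X$, both $G_\theta(x)$ and its derivative in $\theta$ have norm at most $M$ within distance $1$ of the path. If $\eta\le\kappa^2/(4M^3)$, then Algorithm \ref{alg} ends within $2\eta M^2/\kappa$ of $\pi(S)$.
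\end{lem}

\begin{proof}
Put $R=2\eta M^2/\kappa\le\kappa/(2M)$. We show by induction that $\|\theta^t-w^t\|\le R-\Delta$, starting from $w^0=\theta^0$. The hypothesis gives $d=\|\theta^{t-1}-w^t\|\le R$, so $\kappa(\theta^{t-1},X)\ge\kappa/2$. Some $x\in X$ then has $\langle G_{\theta^{t-1}}(x),w^t-\theta^{t-1}\rangle\ge\kappa d/2$. Therefore
\[
\|\theta^t-w^t\|^2\le d^2-\eta\kappa d+\eta^2M^2 .
\]
The right side is convex in $d$. It equals $\eta^2M^2$ at $d=0$ and $R^2-2\Delta R$ at $d=R$. Both values are at most $(R-\Delta)^2$.
\end{proof}

\begin{thm}[Teaching by the pool-based teacher]\label{pool}
Let $\theta^0$ and $\theta^*$ be regular and crossing. Draw inputs independently from any distribution whose support contains $U$. Almost surely there are $N,C,\eta_0>0$ such that, for every $\eta\le\eta_0$, Algorithm \ref{alg} with the first $N$ inputs brings the learner within $C\eta$ of a flip of $\theta^*$ in at most $C/\eta$ iterations.
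\end{thm}

\begin{proof}
Use the path of Lemma \ref{path}. The margin is continuous in $\theta$ and in the points of $X$, and it is nondecreasing in $X$. By Lemma \ref{basis} and compactness, one finite subset of $U$ has margin bounded below by a positive constant along the whole path. Almost surely the sample comes arbitrarily close to each of its points, so a finite initial part has the same property. Apply Lemma \ref{track}.
\end{proof}

The order $1/\eta$ is necessary for covering a fixed distance with bounded gradients. The constants in Theorem \ref{pool}, however, come from compactness. We now make them polynomial for a family of architectures.

\subsection{Polynomial teaching cost}

A \emph{funnel} is a bias-free architecture with
\[
n\ge2m_1+1,\qquad m_l\ge3m_{l+1}+5\quad(1\le l\le L).
\]
The widths $784,256,64,16,1$ are an example. At fixed depth, every bias-free network becomes a funnel of comparable maximum width after adding unused inputs and neurons.

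Let $\mathcal Q$ be the law of $\rho\xi$, where $\rho$ is uniform on $[0,1]$ and $\xi\sim N(0,I_n)$ is independent of $\rho$. This distribution depends on neither the target nor the initialization.

\begin{thm}[Polynomial teachability]\label{poly}
For every $L$ there is $C_L$ with the following property. Fix a funnel, $B\ge2$ and $\varepsilon,\delta\in(0,1)$, and put $H=(nB/(\varepsilon\delta))^{C_L}$. Assume that
\begin{enumerate}[label={\rm(\alph*)}]
\item $g$ has this architecture, its parameter has norm at most $B$, and $\|\nabla_xg(0)\|\ge1/B$;
\item the destination is any $\theta^*$ with $\|\theta^*\|\le B$;
\item $\theta^0$ has independent centred Gaussian entries, whose standard deviation is constant in each layer and lies in $[1/B,B]$;
\item the pool consists of at least $H$ inputs, drawn independently of each other and of $\theta^0$ from a distribution that dominates the measure $\mathcal Q/B$.
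\end{enumerate}
Then, with probability at least $1-\delta$, for every $\eta\le1/H$, Algorithm \ref{alg} brings the learner within $\varepsilon$ of a flip of $\theta^*$ in at most $H/\eta$ iterations. It uses a straight path and the pool points of norm at most $1$. The conclusion persists if each label is perturbed by at most $1/H$.
\end{thm}

With $\eta=1/H$ and a pool of size $\lceil H\rceil$, the number of iterations and the teacher's work are polynomial. No genericity is required of $\theta^*$. The proof replaces Lemma \ref{rigid} by a quantitative estimate near the origin.

Let $E$ be a fixed $(m_1+1)$-dimensional subspace of the kernel of the first weight matrix of $g$.

\begin{defn}
Let $\Lambda\ge\max\{n,B\}$. A parameter with $\|\theta\|\le\Lambda$ is \emph{$\Lambda$-good} if
\begin{enumerate}[label={\rm(G\arabic*)}]
\item $W_1$ has a right inverse of norm at most $\Lambda$ with range in $E$;
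\item each column of $W_2,\dots,W_{L+1}$ has norm at least $1/\Lambda$;
\item for each $W\in\{W_2,\dots,W_{L+1}\}$ and any column indices $i,j$, there are disjoint sets $S_1,S_2,S_3$ of columns, avoiding $i$ and $j$, such that each submatrix $W_{S_\alpha}$ has a right inverse of norm at most $\Lambda$.
\end{enumerate}
\end{defn}

Below, $C$ denotes constants that depend only on $L$ and may change between occurrences. A quantity is \emph{small} if its size is at most $\Lambda^{-C}$ for a sufficiently large such $C$. By the chain rule, all derivatives of the networks and their subnetworks, in inputs and weights, of order bounded in terms of $L$, are at most $\Lambda^C$ for $\|x\|\le1$ and $\|\theta\|\le\Lambda+1$. In the next two lemmas, $h_i$ denotes a coordinate of a vector $h$.

\begin{lem}[Isolating one layer]\label{fibre}
Let $W$ be one of $W_2,\dots,W_{L+1}$ for a $\Lambda$-good parameter. Let $\psi$ be affine and
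\[
\varphi(h)=\sum_i(1-h_i^2)\Big(c_i+\sum_jA_{ij}\artanh h_j\Big)+\psi(h).
\]
For small $h^0$ and $\rho$,
\[
\|A\|+\|c\|\le\rho^{-6}\sup\{|\varphi(h)|:\ Wh=Wh^0,\ \|h-h^0\|\le\rho\}.
\]
\end{lem}

\begin{proof}
The Taylor terms of $\varphi$ at $0$ of degrees $2$, $3$ and $5$ are
\[
-\sum_ic_ih_i^2,\qquad \sum_{i,j}A_{ij}\big(\tfrac13h_j^3-h_i^2h_j\big),\qquad \sum_{i,j}A_{ij}\big(\tfrac15h_j^5-\tfrac13h_i^2h_j^3\big).
\]
Fix $i\ne j$ and take $S_1,S_2,S_3$ from (G3). There is $\xi^{i,\alpha}\in\ker W$ supported in $\{i\}\cup S_\alpha$, with $i$-th coordinate $1$ and norm at most $1+\Lambda^2$. Define $\xi^{j,\alpha}$ in the same way. Consider three mixed derivatives of $\varphi$ at $0$.
\begin{itemize}
\item Along $\xi^{i,1},\xi^{i,2}$, the derivative is $-2c_i$.
\item Along $\xi^{i,1},\xi^{i,2},\xi^{j,1},\xi^{j,2},\xi^{j,3}$, it is $-4A_{ij}$. Indeed, only $j$ lies in three of the five supports, and the remaining two supports meet only in $i$.
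\item Along $\xi^{i,1},\xi^{i,2},\xi^{i,3}$, it is $-4A_{ii}$, up to $\Lambda^C$ times the largest absolute off-diagonal entry of $A$.
\end{itemize}
Let $\mu$ be the largest absolute entry of $A$ and $c$. It follows that some mixed derivative of order $s\in\{2,3,5\}$, along unit vectors in $\ker W$, has absolute value at least $\mu\Lambda^{-C}$ at $0$.

The derivatives of orders $2$ to $6$ do not involve $\psi$, so they are at most $\mu\Lambda^C$ for $\|h\|\le1/2$. Hence the chosen derivative keeps its sign and half its size at all small $h$. Take the corresponding iterated difference at $h^0$ with steps $\rho/5$. It equals $(\rho/5)^s$ times an average of that derivative, and it is at most $2^s$ times the supremum in the statement. So $\|A\|+\|c\|$ is at most $\Lambda^C\rho^{-5}\le\rho^{-6}$ times that supremum.
\end{proof}

\begin{lem}[Quantitative rigidity]\label{qrigid}
There is an integer $K=K(L)$ such that, for every $\Lambda$-good $\theta$, every $v$ and every small $\rho$,
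\[
\sup\{|u_v(x)|:\ r_\theta(x)=0,\ \|x\|\le\rho\}\ge\rho^K\|v\| .
\]
\end{lem}

\begin{proof}
Let $N_l:\R^{m_{l-1}}\to\R$ be the subnetwork with weights $W_l,\dots,W_{L+1}$. Put $\Omega_1=\{r_\theta=0\}$ and $\Omega_l=\R^{m_{l-1}}$ for $l\ge2$. By descending induction on $l$, we prove the inequality for the tangent functions of $N_l$, with the supremum over $x\in\Omega_l$, $\|x\|\le\rho$. The network $N_{L+1}$ is linear, and exponent $1$ works. Let $l\le L$ and assume exponent $J\ge1$ for $N_{l+1}$.

Let $R$ be a right inverse of $W_l$ given by (G1) or (G3). Write inputs as
\[
x=R\artanh h+k,\qquad k\in\ker W_l,
\]
so that $\tanh(W_lx)=h$. Call $(h,k)$ \emph{admissible} if $x\in\Omega_l$. For small vectors we have three facts.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item Admissibility depends on $h$ only through $W_{l+1}h$.
\item Every $h$ belongs to an admissible pair with $\|k\|\le\Lambda^C\|h\|$.
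\item If $(h,k)$ is admissible and $k'\in\ker W_l$, there is an admissible $(h',k')$ with $\|h'-h\|\le\Lambda^C\|k'-k\|$.
\end{enumerate}
These are trivial for $l\ge2$. For $l=1$, the range of $R$ lies in $E$, so admissibility means $N_2(h)=g(k)$. This gives (A1). With $p=\nabla_xg(0)$, the vector $p-RW_1p$ lies in $\ker W_1$ and has inner product $\|p\|^2$ with $p$. Therefore
\begin{equation}\label{slope}
\partial_eg(0)\ge\Lambda^{-C}\quad\text{for some unit vector }e\in\ker W_1 .
\end{equation}
The gradient of $N_2$ at $0$ is $W_{L+1}\cdots W_2$. It has a right inverse of norm at most $\Lambda^L$, so its norm is at least $\Lambda^{-L}$. Both slopes persist up to a factor of two at small points, and $g(0)=N_2(0)=0$. The intermediate value theorem along these two directions gives (A2) and (A3).

Write $v=(V,v')$, where $V$ is the perturbation of $W_l$, with rows $V_i$. Let $\omega$ be the supremum to be bounded below. With $D_i=\partial_iN_{l+1}$,
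\begin{equation}\label{split}
u_v(x)=\sum_iD_i(h)(1-h_i^2)\,(V_iR\artanh h+V_ik)+u'_{v'}(h),
\end{equation}
where $u'_{v'}$ is a tangent function of $N_{l+1}$. When $W_{l+1}h$ is held fixed, each $D_i$ is constant and $u'_{v'}$ is affine. Apply Lemma \ref{fibre} with radius $\rho^2$, using (A1). For every admissible pair with $\|h\|,\|k\|\le\rho^2$, all inputs involved have norm at most $\rho$, so
\begin{equation}\label{row}
|D_i(h)|\,\big(\|V_iR\|+|V_ik|\big)\le\rho^{-12}\omega .
\end{equation}

Fix $i$. Perturbing $W_{l+1}$ by $W_{l+1}e_ie_1^\top$ gives the tangent function $D_i(h)h_1$. By (G2) and the induction hypothesis at radius $\rho^3$, some $h$ with $\|h\|\le\rho^3$ has
\[
|D_i(h)|\ge\rho^{3J-3}/\Lambda\ge2\rho^{3J}.
\]
Choose $k$ by (A2). For every $k'\in\ker W_l$ within $\rho^{3J+1}$ of $k$, (A3) gives an admissible $(h',k')$ with $\|h'\|,\|k'\|\le\rho^2$ and $|D_i(h')|\ge\rho^{3J}$. By \eqref{row}, both $\|V_iR\|$ and $|V_ik'|$ are at most $\rho^{-3J-12}\omega$. Subtracting the values at $k'$ and $k$ bounds the norm of $V_i$ on $\ker W_l$ by $2\rho^{-6J-13}\omega$. Since every $x$ equals $RW_lx+(x-RW_lx)$, we conclude that
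\[
\|V\|\le\rho^{-6J-14}\omega .
\]
Now (A2) and \eqref{split} give $|u'_{v'}(h)|\le\omega+\Lambda^C\|V\|\le\rho^{-6J-15}\omega$ whenever $\|h\|\le\rho^3$. The induction hypothesis yields $\|v'\|\le\rho^{-9J-15}\omega$. So exponent $9J+16$ works for $N_l$.
\end{proof}

\begin{lem}[Useful examples are frequent]\label{frequent}
Let $\theta$ be $\Lambda$-good, $\|v\|=1$ and $\rho$ small. If $x\sim N(0,\rho^2I_n)$, then
\[
\Pr\big[\|x\|\le1\ \text{and}\ \langle G_\theta(x),v\rangle\ge\rho^{2K+4}\big]\ge\rho^{K+2}.
\]
\end{lem}

\begin{proof}
We have $r_\theta(0)=0$. Since $f_\theta$ is constant along $\ker W_1$, \eqref{slope} gives $\|\nabla_xr_\theta(0)\|\ge\Lambda^{-C}$. Let $\nu$ be the unit vector along this gradient, and write $x=w+s\nu$ with $w\perp\nu$. For small $w$ and $s$ we have $\partial_\nu r_\theta\ge\Lambda^{-C}$ and $|r_\theta(w)|\le\Lambda^C\|w\|^2$. So the zero set there is a graph $s=\psi(w)$ with $|\psi(w)|\le\Lambda^C\|w\|^2$. Implicit differentiation bounds the derivatives of $\psi$ up to order $K+1$ by $\Lambda^C$.

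Put $\tilde u(w)=u_v(w+\psi(w)\nu)$, and let $p$ be its Taylor polynomial of degree $K$ at $0$. Then $|\tilde u(w)-p(w)|\le\Lambda^C\|w\|^{K+1}$. By Lemma \ref{qrigid},
\[
\sup_{\|w\|\le\rho}|p(w)|\ge\rho^K/2 .
\]
Write $w=\rho\xi$ with $\xi$ standard Gaussian. The expansion of $p(\rho\xi)$ in orthonormal Hermite polynomials has at most $n^K$ terms. Each of these polynomials is bounded on the unit ball in terms of $K$. Cauchy--Schwarz therefore gives $\mathbb Ep^2\ge\Lambda^{-C}\rho^{2K}$.

Gaussian hypercontractivity gives $\mathbb Ep^4\le9^K(\mathbb Ep^2)^2$ for polynomials of degree at most $K$ \cite{odonnell}. By the Paley--Zygmund inequality, $p^2\ge\mathbb Ep^2/2$ with probability at least $9^{-K}/4$. By Markov's inequality, $\|\xi\|^2>8\cdot9^Kn$ with probability at most $9^{-K}/8$. Since $\rho$ is small, with probability at least $9^{-K}/8$ we have
\[
\|w\|\le\Lambda^C\rho,\qquad|\psi(w)|\le\rho/2,\qquad|\tilde u(w)|\ge2\rho^{K+1}.
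\]

Condition on such a $w$. The coordinate $s\sim N(0,\rho^2)$ is independent of $w$, and its density is at least $1/(5\rho)$ on $[-\rho,\rho]$. So, with probability at least $\rho^{K+1}/5$, the difference $s-\psi(w)$ has the sign of $\tilde u(w)$ and absolute value in $[\rho^{K+2},2\rho^{K+2}]$. Then $u_v(x)$ and $r_\theta(x)$ both have that sign, with $|u_v(x)|\ge\rho^{K+1}$ and $|r_\theta(x)|\ge\rho^{K+3}$. Their product is $\langle G_\theta(x),v\rangle$. The total probability is at least $9^{-K}\rho^{K+1}/40\ge\rho^{K+2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
Here ``polynomial'' means bounded by $(nB/(\varepsilon\delta))^C$. Note that $P\le(L+1)n^2$.

\emph{The path.} Let $\theta^\sharp$ be a flip of $\theta^*$, depending only on $a^0$, with $a_j^\sharp a_j^0\ge0$ for all $j$. Put $D=B+B\sqrt{8P/\delta}$ and $\tau=\varepsilon/(2D)$, and define
\[
\theta(s)=(1-s)\theta^0+s\theta^\sharp,\qquad0\le s\le1-\tau .
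\]
With probability at least $1-\delta/4$, both $\|\theta^0\|\le D-B$ and $\min_j|a_j^0|\ge\delta/(8nB)$ hold. On this event the path has length at most $D$ and ends within $\varepsilon/2$ of $\theta^\sharp$. Also $|a_j(s)|\ge\tau\delta/(8nB)$ throughout, which gives (G2) and (G3) for the output layer.

\emph{The whole path is good.} Condition on $a^0$. The remaining conditions follow from lower bounds on the least singular values of polynomially many fixed blocks of shape $p\times(p+1)$. For (G1), use $W_1|_E$ in an orthonormal basis. For (G2), use two entries of each column, written as a row. For (G3) and $W_{l+1}$, fix three disjoint sets of size $m_{l+1}+1$ for each pair $i,j$; the funnel inequalities leave room for them.

For fixed $s$, each block is a deterministic matrix plus independent Gaussians of common standard deviation $\sigma\ge\tau/B$. The orthogonal complement of any $p-1$ rows has dimension at least two. So the remaining row is within $t$ of their span with probability at most $t^2/(2\sigma^2)$. The least singular value is at least $p^{-1/2}$ times the smallest of these distances. Hence it is below $\omega$ with probability at most $p^2\omega^2/(2\sigma^2)$.

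Take a union bound over the blocks and over a grid in $s$ of spacing $\omega/(2D)$. The grid has $O(D/\omega)$ points, so the failure probability is a polynomial times $\omega$. For an inverse-polynomial $\omega$ it is at most $\delta/4$. Between grid points the singular values change by at most $\omega/2$. Thus, with probability at least $1-\delta/2$, every $\theta(s)$ is $\Lambda$-good for a fixed polynomial $\Lambda$.

\emph{The pool has a margin.} Fix such a $\theta^0$. Integrate Lemma \ref{frequent} over $\rho\in[\rho_0/2,\rho_0]$, where $\rho_0=\Lambda^{-C}$ is small. We obtain inverse-polynomial $\kappa,q\in(0,1)$ such that, for each $s$ and unit $v$, a pool point satisfies
\[
\|x\|\le1,\qquad\langle G_{\theta(s)}(x),v\rangle\ge3\kappa
\]
with probability at least $q$. For $\|x\|\le1$ this inner product is $\Lambda^C$-Lipschitz in $(s,v)$. So a net of $\Lambda^{C(P+1)}$ pairs determines it to within $\kappa$. The probability that some pair in the net has no suitable pool point is at most $\Lambda^{C(P+1)}\exp(-qH)$. This is at most $\delta/2$ if $C_L$ is large.

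Outside this event, the pool points in the unit ball have margin at least $2\kappa$ along the path. Label errors of size $1/H$ reduce it by at most $\Lambda^C/H\le\kappa$. Lemma \ref{track}, whose proof allows arbitrary fixed labels, now applies with $M=\Lambda^C$. For large $C_L$ it gives tracking error at most $\varepsilon/2$ after at most $\lceil4D/(\eta\kappa)\rceil\le H/\eta$ iterations.
\end{proof}

\section{Comparing Teaching with Learning}

Rivest and Yin \cite{ry} showed that a helpful teacher can outperform a learner's own questions. We obtain a computational separation in which the taught learner is plain SGD.

Assume that there is a pseudorandom function family $F_s:\{\pm1\}^d\to\{\pm1\}$ computed by threshold circuits of constant depth, polynomial size and polynomially bounded integer weights. Naor and Reingold \cite{nr} construct such families under the decisional Diffie--Hellman assumption.

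\begin{cor}\label{sep}
Under this assumption there are funnels $g_s$ of fixed depth and polynomial size, a test distribution and a pool distribution with the following properties. Labels carry independent uniform noise of inverse-polynomial size.
\begin{enumerate}[label={\rm(\alph*)}]
\item For every $s$, with probability $0.9$, a polynomial-size pool lets the teacher bring SGD from a Gaussian initialization to the correct sign on every test input, in polynomially many iterations.
\item For random $s$, no polynomial-time algorithm given polynomially many examples from the same source predicts the sign on a fresh test input with non-negligible advantage.
\end{enumerate}
\end{cor}

\begin{proof}
Test inputs are $(d^3y,d^3,0,\dots,0)$ with $y$ uniform in $\{\pm1\}^d$. The pool distribution is the equal mixture of the test distribution and $\mathcal Q$. We must keep the labels on $\mathcal Q$ from revealing $s$.

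Choose $c_1,\dots,c_k$ with $\sum_jc_j=1$ and $\sum_jc_jj^{2i-1}=0$ for $1\le i<k$. This generalized Vandermonde system is nonsingular. The function $\Gamma(t)=\sum_jc_j\tanh(jt)$ vanishes to order at least $2k-1$ at $0$ and tends to $\pm1$ at $\pm\infty$. Let $k\to\infty$ with $d$ so slowly that $k\le d$, $\sum_j|c_j|\le d$, and $|\Gamma(t)|\le d|t|^{2k-1}$ on $[-1,1]$.

The first hidden layer supplies the values $\Gamma(x_i/d^2)$ for $i\le d+1$. On test inputs they are exponentially close to $(y,1)$. Feed them to a layered circuit for $F_s$ whose gates have nonzero integer arguments. Carry the constant $1$ along as a wire, and replace each sign gate by $t\mapsto\tanh(dt)$. Layer by layer, the errors remain exponentially small. Add to the output a chain $\tanh\circ\dots\circ\tanh(x_{d+2})$, which vanishes on test inputs and ensures $\|\nabla_xg_s(0)\|\ge1$. Pad the result to a funnel.

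On test inputs, the output is Lipschitz in the parameter with a polynomial constant. So Theorem \ref{poly} with inverse-polynomial $\varepsilon$ and noise uniform on $[-1/H,1/H]$ gives (a).

Under $\mathcal Q$, all coordinates are at most $d$ in absolute value except with negligible probability. The circuit inputs are then at most $d^{2-2k}$, which is negligible. The circuit part is bias-free and has a polynomial Lipschitz constant, so its output is negligible too. Hence the noisy examples can be simulated, up to negligible total variation distance, from the chain and an oracle for $F_s$. If the oracle is a truly random function, the prediction advantage is negligible. An algorithm violating (b) would therefore distinguish $F_s$ from a random function.
\end{proof}

\section{Conclusion}

A teacher who only chooses among correctly labelled examples can set the weights of a deep tanh network. Between regular crossing parameters this control is exact at every learning rate. For funnels of fixed depth, selection from an i.i.d.\ pool reaches any destination to any accuracy at polynomial cost. Since the destination need not fit the labels, checking that every label is correct does not protect such a learner from a party who sees its weights and selects its data.

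The results have limits. The teacher observes the parameter, and Theorem \ref{exact} gives no bound on the number of steps. Theorem \ref{poly} uses inputs of small norm, and its exponent grows rapidly with the depth. We leave open polynomial bounds for networks of constant width, and honest teaching when the initialization is hidden.

\begin{thebibliography}{99}
\bibitem{zhu} X. Zhu, A. Singla, S. Zilles, A. N. Rafferty. An overview of machine teaching. arXiv:1801.05927, 2018.
\bibitem{gk} S. A. Goldman, M. J. Kearns. On the complexity of teaching. J. Comput. Syst. Sci. 50, 1995.
\bibitem{liuzhu} J. Liu, X. Zhu. The teaching dimension of linear learners. JMLR 17, 2016.
\bibitem{imt} W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. B. Smith, J. M. Rehg, L. Song. Iterative machine teaching. ICML, 2017.
\bibitem{osmt} C. Zhang, X. Cao, Y. Chang, I. W. Tsang. One-shot machine teaching: cost very few examples to converge faster. arXiv:2212.06416, 2022.
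\bibitem{bb} W. Liu, B. Dai, X. Li, Z. Liu, J. M. Rehg, L. Song. Towards black-box iterative machine teaching. ICML, 2018.
\bibitem{nimt} C. Zhang, X. Cao, W. Liu, I. Tsang, J. Kwok. Nonparametric iterative machine teaching. ICML, 2023.
\bibitem{lessard} L. Lessard, X. Zhang, X. Zhu. An optimal control approach to sequential machine teaching. AISTATS, 2019.
\bibitem{last} W. Liu, Z. Liu, H. Wang, L. Paull, B. Sch\"olkopf, A. Weller. Iterative teaching by label synthesis. NeurIPS, 2021.
\bibitem{dd} T. Wang, J.-Y. Zhu, A. Torralba, A. A. Efros. Dataset distillation. arXiv:1811.10959, 2018.
\bibitem{shum} I. Shumailov, Z. Shumaylov, D. Kazhdan, Y. Zhao, N. Papernot, M. A. Erdogdu, R. Anderson. Manipulating SGD with data ordering attacks. NeurIPS, 2021.
\bibitem{ledoux} J. LeDoux. The order is the message. arXiv:2603.25047, 2026.
\bibitem{bengio} Y. Bengio, J. Louradour, R. Collobert, J. Weston. Curriculum learning. ICML, 2009.
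\bibitem{cm} E. Cornacchia, E. Mossel. A mathematical model for curriculum learning for parities. ICML, 2023.
\bibitem{acl} E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS, 2023.
\bibitem{as} E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
\bibitem{pds} M. Medvedev, I. Attias, E. Cornacchia, T. Misiakiewicz, G. Vardi, N. Srebro. Positive distribution shift as a framework for understanding tractable learning. Preprint, 2026.
\bibitem{feff} C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.
\bibitem{vb} V. Vla\v{c}i\'c, H. B\"olcskei. Affine symmetries and neural network identifiability. Adv. Math. 376, 2021.
\bibitem{gt} P. Grohs, M. Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
\bibitem{ffkr} C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. Appl. Comput. Harmon. Anal. 62, 2023.
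\bibitem{petrov} N. N. Petrov. Controllability of autonomous systems. Differ. Uravn. 4, 1968.
\bibitem{ax} J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 252--268, 1971.
\bibitem{odonnell} R. O'Donnell. Analysis of Boolean Functions, Chapters 9 and 11. Cambridge University Press, 2014.
\bibitem{ry} R. L. Rivest, Y. L. Yin. Being taught can be faster than asking questions. COLT, 1995.
\bibitem{nr} M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. J. ACM 51, 2004.
\end{thebibliography}

\end{document}
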